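\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\hP}{\hat{\Pr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\class}{\mathfrak{C}}

\begin{document}

\title{Probabilities of Causation in Large Quasi-Markovian Models: Wheels, Cycles and the Limits of Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Probabilities of Causation in Large Quasi-Markovian Models}
\institute{}
\maketitle

\begin{abstract}
Tight bounds on probabilities of causation in a quasi-Markovian model are the optima of a multilinear program whose degree grows with the model. This paper determines, for every minor-closed class of graphs, whether the bounds can nevertheless be computed in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, this is possible for binary variables exactly when the class omits a wheel, and for variables with three or more values exactly when it omits a cycle. Efficient approximation is possible exactly when the class omits a planar graph. The algorithm for binary variables works at any degree, and it also decides which comparisons between candidate root causes are implied by the data.
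\end{abstract}

\section{Introduction}

When a system fails, one wants to know whether it would have failed without a given fault. The probabilities of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) make such questions precise \cite{pearl,tianpearl}. A causal diagram and observational data usually confine each of them only to an interval. In a quasi-Markovian model, the endpoints of that interval are the optima of a multilinear program \cite{zaffalon}.

Laurentino et al.\ \cite{laurentino} lowered the degree of this program by removing exogenous variables that lie behind a suitable separator, and proposed the resulting intervals as scores for Root Cause Analysis (RCA) in microservices. Their reduction does not remove the mechanisms that carry the influence of the cause to the effect. In a large system there are many such mechanisms, and enumerating their extreme behaviors takes exponential time. This raises a basic question: on which graphs can tight bounds be computed efficiently?

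For ordinary probabilistic inference the answer is governed by treewidth \cite{chandra}, and bounded treewidth also suffices for counterfactuals in a fully specified model \cite{han}. We show that tight bounds obey a different law. The relevant graph is the moral graph, extended to account for confounding, with an extra edge between cause and effect. With binary variables, tight bounds take polynomial time whenever this graph has no large \emph{wheel} as a minor, whatever the degree of the program, and they are NP-hard on wheels themselves. With three or more values, long \emph{cycles} take the place of wheels. Treewidth governs only approximation. Together, these statements classify all minor-closed classes of graphs.

The results also bear on RCA. They show that binarization, which is used in \cite{laurentino}, changes the complexity of the problem. They confirm that PN can be intractable where its interventional proxy is easy. And they give a way to compare candidate causes without first reducing each interval to a number.

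Section~\ref{sec:background} fixes notation. Section~\ref{sec:computing} relates the classification to earlier work and proves it. Section~\ref{sec:rca} applies it to RCA, and Section~\ref{sec:conclusion} discusses its limits.

\section{Quasi-Markovian Models and Their Graphs}\label{sec:background}

A \emph{diagram} $\cG$ is a directed acyclic graph over finite-valued endogenous variables, together with a partition of these variables into \emph{c-components} (\emph{components}, for short). A quasi-Markovian Structural Causal Model (SCM) has one exogenous variable $U_C$ for each component $C$, and the exogenous variables are independent. Each $V\in C$ is a function of $U_C$ and of its parents in $\cG$. The model is \emph{Markovian} if all components are singletons.

The \emph{family} of $C$ consists of $C$ and the parents of its members. Without loss of generality \cite{balke,zhang}, the values $u$ of $U_C$ enumerate all tuples $(f_V^u)_{V\in C}$ of functions from parent values to values. An SCM is then a choice of a distribution $q_C$ for each $U_C$.

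We are given a strictly positive \emph{input distribution} $\hP$ over the endogenous variables. It is specified by the conditional probability tables of Tian's factorization \cite{tian}, with rational entries written in binary. The product of the tables of the members of $C$ is a function $Q_C$ of the family of $C$, and $\hP=\prod_C Q_C$. An SCM is \emph{compatible}, meaning that it induces $\hP$, if and only if
\begin{equation}\label{eq:constraint}
\sum_u q_C(u)\prod_{V\in C}\ind{f_V^u(\mathrm{pa}_V)=v}=Q_C
\end{equation}
for every $C$ and every configuration of its family \cite{tian,zaffalon}. Here $\ind{\cdot}$ denotes an indicator. So the distributions $q_C$ range independently over polytopes $\cK_C$. We assume that these are nonempty; our algorithms detect when they are not.

For a binary cause $X$ and a binary effect $Y$, let
\[
N_X=\Pr(Y_{X=0}=0,\;Y_{X=1}=1,\;X\in T).
\]
With $T=\{0,1\}$ this is the PNS. With $T=\{1\}$, division by $\hP(X=1,Y=1)$ gives $\mathrm{PN}=\Pr(Y_{X=0}=0\mid X=1,Y=1)$. With $T=\{0\}$, division by $\hP(X=0,Y=0)$ gives $\mathrm{PS}=\Pr(Y_{X=1}=1\mid X=0,Y=0)$. The \emph{tight bounds} on each quantity are its minimum and maximum over compatible SCMs.

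The \emph{interaction graph} $\cG^\circ$ is the undirected graph obtained by making every family a clique. For a Markovian diagram it is the moral graph. Given a set $\mathbf X$ of \emph{candidate} causes, we call the members of $\mathbf X\cup\{Y\}$ \emph{terminals}. The \emph{query graph} $\cG^*$ is $\cG^\circ$ with a clique added on the terminals. For a single cause, this just adds the edge $XY$.

A \emph{minor} of a graph is obtained by deleting vertices and edges and contracting edges. A class of graphs is \emph{minor-closed} if it contains all minors of its members. The \emph{wheel} $W_t$, for $t\ge3$, is a cycle on $t$ vertices plus a hub adjacent to all of them. The \emph{fan} $F_t$ is defined likewise, with a path in place of the cycle. We use two results from graph theory.
\begin{description}
\item[(G1)] For every $t$ there is a number $p$ such that every 3-connected graph containing a path with $p$ edges has a $W_t$ minor \cite[Theorem 7.1]{krill}; see also \cite{oot}.
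\item[(G2)] A minor-closed class that omits a planar graph has bounded treewidth \cite{rs}. On such a class, tree decompositions of bounded width can be found in linear time \cite{bodlaender}.
\end{description}
Wheels and cycles are planar. Hence, in all the tractable cases below, the denominators of PN and PS are computed in polynomial time by variable elimination, and it is enough to bound $N_X$.

\section{Computing Tight Bounds}\label{sec:computing}

Much previous work seeks programs of low degree. Shridharan and Iyengar \cite{shridharan} do so for interventional queries, and Laurentino et al.\ \cite{laurentino} for probabilities of causation. Bellot \cite{bellot} characterizes when the reduced program is linear. At unbounded degree, Dawid, Humphreys and Musio \cite{dawid} give closed forms for binary chains. Zhou and Sun \cite{zhou} give a recursion for Markovian chains with any number of values, and use vertex enumeration for general graphs. Their query conditions on the factual values of \emph{all} variables, which decouples the constraints in a way that PN does not.

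On the negative side, Zaffalon et al.\ \cite{zaffalon} prove NP-hardness on polytrees when the structural equations are prescribed. For credal networks, inference is polynomial on binary polytrees \cite{twou} and NP-hard on ternary trees \cite{maua14}. These reductions are free to design the equations or the local polytopes. Here the polytopes are dictated by the data through (\ref{eq:constraint}), so different constructions are needed.

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix a minor-closed class $\class$, an integer $k\ge2$, and one of PN, PS and PNS. Consider instances with a single cause, with at most $k$ values per variable, and with query graph in $\class$.
\begin{enumerate}
\item[(a)] The tight bounds can be computed in polynomial time if $k=2$ and $\class$ omits some wheel, or if $k\ge3$ and $\class$ omits some cycle.
\item[(b)] In every other case, computing the tight upper bound is NP-hard.
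\item[(c)] If $\class$ omits some planar graph, both bounds can be approximated within a factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$.
\item[(d)] If $\class$ contains all planar graphs, it is NP-hard to approximate either bound within any fixed additive error below $1/2$ (below $1/4$ for PNS).
\end{enumerate}
Both hardness statements hold for Markovian diagrams with at most two parents per variable.
\end{theorem}

We prove (a) and (c) in Sections~\ref{sec:binary} and~\ref{sec:more}, and (b) and (d) in Section~\ref{sec:hard}.

\subsection{An Algorithm for Binary Variables}\label{sec:binary}

All our algorithms begin in the same way. They compute the polytopes $\cK_C$ from the full diagram, and then delete every variable other than $Y$ and its ancestors. A deleted candidate has $N_X=0$. Each surviving component keeps its polytope, so no information is lost. From now on, components and families refer to the surviving variables. Summing (\ref{eq:constraint}) over the deleted members of $C$ shows that its left side, restricted to the survivors, is still constant on $\cK_C$. We continue to call it $Q_C$.

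Fix $T$. For a candidate $X$, assign a pair of values $(v^0,v^1)$ to each $V\ne X$, one for each of the worlds $X=0$ and $X=1$. Assign to $X$ the constant pair $(0,1)$. Define $\phi_C^X=\sum_u q_C(u)\prod_{V\in C}\chi_V(u)$, where
\[
\chi_V(u)=\prod_{j=0,1}\ind{f_V^u(\mathrm{pa}^j_V)=v^j}\quad(V\neq X),
\qquad
\chi_X(u)=\ind{f_X^u(\mathrm{pa}^0_X)\in T}.
\]
The parents of $X$ are unaffected by interventions on $X$, so independence of the exogenous variables gives the twin-network formula
\begin{equation}\label{eq:twin}
N_X=\sum\prod_C\phi_C^X,
\end{equation}
where the sum is over all assignments with $(y^0,y^1)=(0,1)$. The vector $(N_X)_{X\in\mathbf X}$ is affine in each $q_C$. Its attainable values therefore lie in the convex hull of the values obtained when every $q_C$ is a vertex of $\cK_C$.

Let $\cB$ be a nonempty set of components. It \emph{owns} the variables in these components and \emph{involves} the variables in their families. It is \emph{connected} if the cliques on these families form a connected graph. Its \emph{boundary} $\partial\cB$ consists of the involved variables that are terminals or are also involved in a component outside $\cB$. The other involved variables are \emph{private}. A private variable and all its children are owned by $\cB$.

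Note that \emph{$\cB$ always owns a boundary variable}. Indeed, take a directed path from an owned variable to $Y$. The last owned variable on it is either $Y$ or a parent of a variable owned elsewhere.

Let $\Phi_\cB^X$ be the table obtained from $\prod_{C\in\cB}\phi_C^X$ by summing out the private variables, and let $\Phi_\cB=(\Phi^X_\cB)_{X\in\mathbf X}$. The first lemma says that a part of the model with two boundary variables has at most one relevant degree of freedom, however large and however confounded it is.

\begin{lemma}\label{lem:line}
Suppose all variables are binary, and fix $q_C$ for every component that contains a candidate. If $|\partial\cB|\le2$, then all attainable values of $\Phi_\cB$ lie on a single line.
\end{lemma}

\begin{proof}
Regard $\cB$ as an SCM of its own, whose inputs are the variables that it involves but does not own. For given inputs, the law of the owned variables is $\prod_{C\in\cB}Q_C$, which is constant. Since inputs lie in the boundary and some boundary variable is owned, there is at most one input.

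Suppose there is an input $A$, and let $B$ be the owned boundary variable. Then $\cB$ computes a random function $g$ from values of $A$ to values of $B$. The entries of $\Phi_\cB^X$ are $\Pr(g(a^0)=b^0,\,g(a^1)=b^1)$ if $X\neq B$, and $\Pr(g(a^0)\in T)$ if $X=B$. Thus $\Phi_\cB$ is a linear image of the law of $(g(0),g(1))$. That law is a $2\times2$ table with constant row and column sums, and all such tables lie on a line.

Now suppose there is no input. If $X$ is not involved in $\cB$, the two worlds coincide within $\cB$. If $X\in\partial\cB$ but no other boundary variable descends from $X$, they coincide on $\partial\cB\setminus\{X\}$. In both cases $\Phi^X_\cB$ is determined by the law of the owned variables, so it is constant.

By acyclicity at most one candidate $X$ remains, and for it $\partial\cB=\{X,B\}$ and
\[
\Phi_\cB^X(b^0,b^1)=\Pr(X\in T,\;B_{X=0}=b^0,\;B_{X=1}=b^1).
\]
A row or column sum $\Pr(X\in T,\,B_{X=j}=b^j)$ is a sum, over configurations of world $j$ alone, of products with one factor per component. The component of $X$ contributes a factor determined by its fixed distribution. Every other component contributes $Q_C$, evaluated with $X=j$. So this $2\times2$ table also has constant row and column sums. $\Box$
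\end{proof}

We can therefore summarize such a part by two extreme tables, much as the 2U algorithm passes intervals in binary credal polytrees \cite{twou}. To compute the summaries efficiently we must build each part from boundedly many smaller ones. The next lemma shows that only wheels can prevent this. It is a variant of the classical decomposition of a graph into 3-connected pieces \cite{tutte}.

A \emph{clustering} $\cP$ is a partition of the components into \emph{clusters}, each of which is either a single component or a connected set with at most two boundary variables. For a set $\cS$ of clusters, connectedness and the boundary $\partial\cS$ refer to their union. We call $\cS$ \emph{mergeable} if $|\cS|\ge2$ and either $\cS=\cP$, or $\cS$ is connected and $|\partial\cS|\le2$.

\begin{lemma}\label{lem:merge}
For every $t$ there is a number $\kappa$ such that, if $\cG^*$ has no $W_t$ minor, then every clustering with at least two clusters has a mergeable set of at most $\kappa$ clusters.
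\end{lemma}

\begin{proof}
Let $\Gamma$ be the union of the cliques on the boundaries of the clusters and the clique on the terminals. If a cluster with several components has two boundary variables, they are joined by a path whose inner vertices are private to it. Contracting these paths shows that $\Gamma$ is a minor of $\cG^*$. In particular, its cliques have at most $t$ vertices. Every nonterminal vertex of $\Gamma$ lies in at least two boundaries.

Call a mergeable set $\cS$ \emph{good} if $\cS=\cP$, or $|\partial\cS|=1$, or its two boundary variables are joined by an \emph{outside path}. By this we mean a path of $\Gamma$ each of whose edges is supplied by the terminal clique or by a cluster not in $\cS$. Take an inclusion-minimal good set $\cS$. Let $H$ be the union of the cliques on $\partial\cB$, for $\cB\in\cS$, and the clique on $\partial\cS$.

The graph $H$ is connected because $\cS$ is; for $\cS=\cP$, recall that every variable has a directed path to $Y$. Moreover, $H$ is a minor of $\Gamma$. This is immediate unless an outside path is needed. In that case the inner vertices of the path are not in $H$, as they would otherwise belong to $\partial\cS$, and we contract the path to an edge.

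\smallskip\noindent\emph{$H$ has no separator with at most two vertices.}
Suppose it has one, and let $Z$ be a smallest one. Since $\partial\cS$ is a clique, some connected piece $J$ of $H-Z$ avoids $\partial\cS$. Let $J'$ be another piece, and let $\cS'$ consist of the clusters whose boundaries meet $J$.

The vertices of $J$ are nonterminal and are not involved outside $\cS$, so $\cS'\subseteq\cS$ and $|\cS'|\ge2$. The set $\cS'$ is connected because $J$ and the clusters are. The boundaries of its clusters lie in $J\cup Z$, and no other cluster involves a vertex of $J$. Hence $\partial\cS'\subseteq Z$. Also $\cS'\ne\cS$, since none of these boundaries meets $J'$.

If $|Z|=2$, then by minimality both vertices of $Z$ have neighbors in $J'$, so they are joined by a path through $J'$. Each edge of this path is supplied by a cluster in $\cS\setminus\cS'$ or by the clique on $\partial\cS$. An edge of the latter kind joins two terminals or can be replaced by the outside path of $\cS$. Thus $\cS'$ is good in all cases, contradicting minimality.

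\smallskip\noindent\emph{$H$ is small.}
We have shown that $H$ is 3-connected or has at most three vertices. By (G1), its paths have fewer than $p$ edges, for some $p$ depending only on $t$. Draw an arrow $V\to W$ between distinct vertices of $H$ if both lie in $\partial\cB$ for a cluster $\cB\in\cS$ that owns $W$. Owners are unique, so each vertex receives fewer than $t$ arrows.

Let $V$ be a vertex of $H$ outside $\partial\cS$. Follow a directed path of $\cG$ from $V$ to $Y$, and let $\cB$ own the successor of $V$. Then $V\in\partial\cB$, and so $\cB\in\cS$. The first variable $W$ after $V$ that is not private to $\cB$ is owned by $\cB$ and lies in $\partial\cB$. Hence there is an arrow from $V$ to a proper descendant of $V$.

By acyclicity, arrows lead from every vertex of $H$ to $\partial\cS$, and they do so in fewer than $p$ steps. As $|\partial\cS|\le t$, the graph $H$ has at most $t^{p+1}$ vertices. Every cluster in $\cS$ owns one of them, so $|\cS|\le t^{p+1}=:\kappa$. $\Box$
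\end{proof}

The two lemmas yield the binary case of Theorem~\ref{thm:main}(a), in a stronger form that we use in Section~\ref{sec:rca}.

\begin{theorem}\label{thm:algorithm}
Suppose all variables are binary and $\cG^*$ has no $W_t$ minor. One can compute at most $c(t)$ compatible SCMs, together with their vectors $(N_X)_{X\in\mathbf X}$, such that the vector of every compatible SCM lies in the convex hull of these vectors. The running time on an input of size $n$ is $c(t)\,n^{O(1)}$, where $c(t)$ depends only on $t$ and the exponent is an absolute constant.
\end{theorem}

\begin{proof}
Families and the set of terminals are cliques, so they have at most $t$ members. The dimension of each $\cK_C$ and its number of constraints are thus bounded in terms of $t$, and we can list its vertices. We run the following procedure once for each choice of vertices for the components that contain candidates.

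Maintain a clustering and, for each cluster $\cB$, a list of attainable values of $\Phi_\cB$ whose convex hull contains all attainable values. Store with each entry a choice of vertices that attains it. Initially the clusters are single components, and the lists come from their vertices.

While there are two or more clusters, merge a smallest mergeable set. By Lemma~\ref{lem:merge} it has at most $\kappa$ members. The table of the union is linear in the table of each member. So taking all combinations of list entries gives a valid list for the union, of size bounded in terms of $t$. Unless this was the last merge, Lemma~\ref{lem:line} shows that the entries are collinear, and we keep only the two extreme ones. At the end, $(N_X)_{X\in\mathbf X}$ is a linear function of the remaining table, by (\ref{eq:twin}).

A smallest mergeable set can be found in time independent of $\kappa$. For each set $Z$ of at most two variables, group together the clusters that are linked through shared variables outside $Z$. Any set of clusters with boundary in $Z$ is a union of groups, each with boundary in $Z$. Each of these groups owns a member of $Z$, so there are at most two of them. Hence there are only polynomially many sets to inspect.

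Finally, every stored table belongs to an actual choice of vertices. Its entries have as a common denominator the product of the denominators of those vertices, so all numbers have polynomial length. $\Box$
\end{proof}

\begin{example}
Start with any binary diagram on at most $t$ variables. Choose an arc $A\to B$ such that $B$ is unconfounded and has no other parent. Replace it by any diagram on at most $t$ variables that leads from an unconfounded root $A$ to $B$, and repeat at will. The result can have arbitrarily many confounders, arbitrarily deep nesting of parallel paths, and a program of arbitrarily high degree. Its query graph is contained in a graph built by gluing graphs with at most $t$ vertices along edges. As $W_t$ is 3-connected and has $t+1$ vertices, it is not a minor, and Theorem~\ref{thm:algorithm} applies. $\Box$
\end{example}

\subsection{More Values, and Approximate Bounds}\label{sec:more}

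When a cycle is omitted, the degree of the program is itself bounded.

\begin{proof}[of Theorem~\ref{thm:main}(a) for $k\ge3$]
Let $\class$ omit the cycle on $t$ vertices. Then families have fewer than $t$ members. Directed paths from $X$ to $Y$ also have fewer than $t$ vertices, since the edge $XY$ closes them into cycles. So at most $t^t$ surviving variables descend from $X$.

In every nonzero term of (\ref{eq:twin}), each variable other than $X$ and its descendants has $v^0=v^1$. A component consisting of such variables therefore contributes the constant $Q_C$. Only boundedly many other components exist. We enumerate their vertices and evaluate (\ref{eq:twin}) by variable elimination, using (G2). $\Box$
\end{proof}

Part (c) is an application of the trimming method of Mau\'a, de Campos and Zaffalon \cite{maua12} for credal networks. We include the argument for completeness.

\begin{proof}[of Theorem~\ref{thm:main}(c)]
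Suppose there are $m$ components and $\epsilon\le1$. By (G2), variable elimination evaluates (\ref{eq:twin}) through summations and fewer than $m$ products of two tables, with all tables of bounded size. Run it on lists of tables, starting from the vertices of the polytopes. Put $\eta=\epsilon/(2m)$. After each product, keep one table from each group of tables that have the same zero entries and the same integer parts of the logarithms, in base $1+\eta$, of their other entries.

Nonzero entries lie between $2^{-\ell}$ and $2^{\ell}$ with $\ell$ polynomial in the input size, so the lists have polynomial length. All operations have nonnegative coefficients. By induction, the value of any choice of vertices is within a factor $(1+\eta)^m\le1+\epsilon$ of a retained value. Every retained value is attainable, so we return the smallest and the largest. $\Box$
\end{proof}

\subsection{Three Hard Families}\label{sec:hard}

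All diagrams in this subsection are Markovian, and $X$ is a uniformly distributed root. A compatible SCM consists of independent random functions $f_V$, where each value $f_V(\mathrm{pa}_V)$ is distributed as the corresponding row of the table of $V$. Put
\[
D=\Pr(Y_{X=0}\neq Y_{X=1}),\qquad \pi_j=\hP(Y=1\mid X=j),
\]
and let $\overline D$ be the maximum of $D$. Then
\begin{equation}\label{eq:D}
\mathrm{PNS}=\frac{D+\pi_1-\pi_0}{2},\qquad
\mathrm{PN}=\frac{\mathrm{PNS}}{\pi_1},\qquad
\mathrm{PS}=\frac{\mathrm{PNS}}{1-\pi_0}.
\end{equation}
We say that a variable \emph{differs} if it takes different values in the two worlds.

Our tables will contain zeros, which can be removed as follows. Suppose they have $R$ rows in total, and mix every row with the uniform distribution, with weight $\eta$ on the latter. Maximal couplings, one per row, turn random functions for either set of tables into random functions for the other. With probability at least $1-R\eta$ no function changes. So $\pi_0$, $\pi_1$ and the extremes of $D$ move by at most $R\eta$. In each reduction below, the gap in $\overline D$ between positive and negative instances is at least a known rational number of polynomial length. It therefore survives for a suitable $\eta>0$ of polynomial length.

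On wheels and cycles, $\pi_0$ and $\pi_1$ are computable in polynomial time. By (\ref{eq:D}), the next two theorems therefore prove Theorem~\ref{thm:main}(b).

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={draw,circle,fill=black,inner sep=0.2em}]
\node[v,label=above:$M$] (M) at (3,1.3) {};
\node[v,label=left:$X$] (X) at (0,0) {};
\node[v,label=below:$Z_0$] (A) at (1.5,0) {};
\node[v,label=below:$Z_1$] (B) at (3,0) {};
\node[v,label=below:$Z_2$] (C) at (4.5,0) {};
\node[v,label=right:{$Z_3=Y$}] (Y) at (6,0) {};
\foreach \a/\b in {X/M,X/A,A/B,B/C,C/Y,M/A,M/B,M/C,M/Y}
  {\draw[->,>=latex] (\a) -- (\b);}
\draw[dotted,thick] (X) to[bend right=40] (Y);
\end{tikzpicture}
\caption{The diagram of Theorem~\ref{thm:wheel} for $n=3$. With the dotted edge between cause and effect, it forms a wheel.}\label{fig:wheel}
\end{figure}

\begin{theorem}\label{thm:wheel}
Computing $\overline D$ is NP-hard for binary diagrams whose query graph is a wheel.
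\end{theorem}

\begin{proof}
We reduce from \textsc{Subset Product} \cite{gj}: given integers $a_1,\dots,a_n\ge2$ and $\tau\ge1$, decide whether some subset of the $a_i$ has product $\tau$. Put
\[
r_i=\frac1{a_i},\quad \epsilon_i=\frac{1-r_i}{2},\quad
\gamma_i=\frac1{2(1+r_i)},\quad \gamma=\prod_i\gamma_i,\quad
\mu=\frac{\tau}{\tau+2\gamma}.
\]
These numbers satisfy $\epsilon_i\le\gamma_i\le1/2$ and
\begin{equation}\label{eq:square}
1-2\epsilon_i=r_i,\qquad 1-\epsilon_i/\gamma_i=r_i^2 .
\end{equation}

Take the diagram of Figure~\ref{fig:wheel}, with $Y=Z_n$. Its query graph is $W_{n+2}$. The tables are as follows.
\begin{itemize}
\item If $X=0$ then $M=0$. If $X=1$ then $M=1$ with probability $\mu$.
\item If $M=0$, then $Z_0$ is uniform for either value of $X$, and $Z_i\ne Z_{i-1}$ with probability $\epsilon_i$ for either value of $Z_{i-1}$.
\item If $M=1$, then $Z_0=1$, and $Z_i=1$ with probability $\gamma_iZ_{i-1}$.
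\end{itemize}
The mechanism $f_i(z,m)$ of $Z_i$, for $i\ge1$, is described by the three events
\[
A_i=\{f_i(0,0)=1\},\quad B_i=\{f_i(1,0)=0\},\quad S_i=\{f_i(1,1)=1\}.
\]
They have probabilities $\epsilon_i,\epsilon_i,\gamma_i$ and can be coupled arbitrarily. Let $x_i=\Pr(A_i\setminus B_i)=\Pr(B_i\setminus A_i)\in[0,\epsilon_i]$.

In world 0 we always have $M=0$. Suppose first that $M=0$ in world 1 as well. Then $Z_i$ differs exactly when $Z_{i-1}$ differs and both or neither of $A_i,B_i$ occur. So $Y$ differs with probability at most $\prod_i(1-2x_i)$. Equality holds if the mechanism of $Z_0$ at $M=0$ adds a fair coin to $X$ modulo 2.

Suppose next that $M=1$ in world 1. In that world $Y=1$ exactly when all the $S_i$ occur. Let $\theta_i$ be the probability that $Z_i=1$ in world 0, given $S_1\cap\dots\cap S_i$. Since $Y$ is uniform in world 0, it differs with probability $\frac12+\gamma-2\gamma\theta_n$. We have $\theta_0=1/2$. With $\alpha=\Pr(A_i\mid S_i)$ and $\beta=\Pr(B_i\mid S_i)$,
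\begin{align*}
\theta_i&=\theta_{i-1}(1-\beta)+(1-\theta_{i-1})\alpha,\\
1-\theta_i&=\theta_{i-1}\beta+(1-\theta_{i-1})(1-\alpha).
\end{align*}
As $|\alpha-\beta|\le x_i/\gamma_i$, both right sides are at least $(1-x_i/\gamma_i)\min(\theta_{i-1},1-\theta_{i-1})$. Hence $\theta_n\ge\frac12\prod_i(1-x_i/\gamma_i)$. Equality holds if each $S_i$ contains $B_i\setminus A_i$ and avoids $A_i$, which is possible because $x_i\le\gamma_i\le1-\epsilon_i$.

The two equality conditions can be met together for any $x_1,\dots,x_n$. Therefore
\[
\overline D=\mu\Big(\frac12+\gamma\Big)+\max_{0\le x_i\le\epsilon_i}
\Big[(1-\mu)\prod_i(1-2x_i)-\mu\gamma\prod_i\Big(1-\frac{x_i}{\gamma_i}\Big)\Big].
\]
The bracket is affine in each $x_i$. So we may take $x_i=\epsilon_i$ for $i$ in some set $I$, and $x_i=0$ otherwise. Write $\rho_I=\prod_{i\in I}r_i$. By (\ref{eq:square}) and $1-\mu=2\mu\gamma/\tau$,
\[
\overline D=\mu\Big(\frac12+\gamma+\frac{\gamma}{\tau^2}\Big)
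-\mu\gamma\min_I\Big(\rho_I-\frac1\tau\Big)^2 .
\]
The minimum is zero for a positive instance, and at least $(\tau\prod_ia_i)^{-2}$ for a negative one. $\Box$
\end{proof}

With a third value, a simple causal path is already hard.

\begin{theorem}\label{thm:cycle}
Computing $\overline D$ is NP-hard for chains $X\to\dots\to Y$ whose intermediate variables have three values. The query graph of such a chain is a cycle.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partition} \cite{gj}: given positive integers $w_1,\dots,w_n$ with sum $w$, decide whether some subset has sum $w/2$. Let $\delta=\delta_0/w^3$ for a sufficiently small absolute rational constant $\delta_0>0$, and let $\epsilon_i=\delta w_i$. All constants hidden in $O(\cdot)$ below are absolute.

The chain is $X\to Z_{-1}\to Z_0\to\dots\to Z_n\to Y$, and the $Z_i$ take values $a,b,c$.
\begin{itemize}
\item If $X=0$ then $Z_{-1}=c$. If $X=1$ then $Z_{-1}$ is $a$ or $b$, with probabilities $17/18$ and $1/18$.
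\item $Z_0$ copies $Z_{-1}$, except that $c$ becomes $a$ with probability $5/14$.
\item For $i\ge1$, $Z_i$ copies $Z_{i-1}$, except that $a$ becomes $b$, $b$ becomes $a$, and $c$ becomes $a$ with probabilities $3\epsilon_i$, $3\epsilon_i$ and $\epsilon_i$, respectively.
\item $Y=1$ with probability $0$, $1$ or $5/9$ when $Z_n$ is $a$, $b$ or $c$, respectively.
\end{itemize}
Once the two worlds agree, they agree forever. So we track only the probabilities of the unordered pairs $ab,ac,bc$, in this order. The tables of $Z_{-1}$, $Z_0$ and $Y$ each have one random row, so they leave no freedom. The pair probabilities at $Z_0$ are $u/252$, and the probabilities that $Y$ differs given the pair at $Z_n$ are $v/9$, where
\[
u=(5,153,9),\qquad v=(9,5,4)^{\top}.
\]

At stage $i\ge1$, let $A,B,C$ be the events that the mechanism moves $a,b,c$. Write the probabilities of $A\cap B$, $A\cap C$ and $B\cap C$ as $\epsilon_ix$, $\epsilon_iy$ and $\epsilon_iz$. Since $7\epsilon_i\le1$, the feasible triples $(x,y,z)$ form a fixed polytope $\Pi$: they are the measures of the pairwise intersections of three sets of measures $3,3,1$. The stage multiplies the row vector of pair probabilities by $\mathrm{Id}+\epsilon_iL(x,y,z)$, where
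\[
L(x,y,z)=\begin{pmatrix}2x-6&0&0\\ y&\;y-4\;&3-y\\ 1-z&3-z&z-4\end{pmatrix}.
\]
Thus $2268\,D=u\prod_{i=1}^n(\mathrm{Id}+\epsilon_iL^{(i)})\,v$, where $L^{(i)}$ is the matrix chosen at stage $i$. This expression is affine in each triple, so some maximizer uses only vertices of $\Pi$.

We claim that only two vertices can occur. On $\Pi$ we have $y\le1$, $0\le z\le1$ and $x+y-z\le3$. The last inequality holds because $\Pr(A\cap B)+\Pr(A\cap C)\le\Pr(A)+\Pr(B\cap C)$. Hence
\[
uL(x,y,z)v=90(x+y-z)+1440y-1422\le288.
\]
Equality holds exactly on the segment from $(3,1,1)$ to $(2,1,0)$. Both ends are feasible: take $C\subset A=B$ for the first, and $C=A\setminus B$ for the second. At every other vertex of $\Pi$ the value is at most $288-\lambda$, for an absolute constant $\lambda>0$. All partial products of the stage matrices are $\mathrm{Id}+O(\delta w)$. So replacing such a vertex at stage $i$ by $(3,1,1)$ raises $2268\,D$ by at least $\epsilon_i(\lambda-O(\delta w))>0$. This proves the claim.

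Put $L_0=L(3,1,1)$ and $L_1=L(2,1,0)$. Then
\begin{align*}
uL_0&=(153,-441,279), & L_0v&=(0,2,-2)^\top,\\
uL_1&=(152,-432,270), & L_1v&=(-18,2,8)^\top.
\end{align*}
It follows that $uL_0L_0v=uL_1L_1v=-1440$ and $uL_0L_1v=uL_1L_0v=-1404$. Let $s$ be the sum of the $w_i$ over the stages that use $L_1$. Expanding the product to second order gives
\[
2268\,D=uv+288\,\delta w-1440\,\delta^2\sum_{i<j}w_iw_j+36\,\delta^2s(w-s)+O(\delta^3w^3).
\]
For small $\delta_0$, the error is at most $\delta^2$ in absolute value. The largest value of $s(w-s)$ is $w^2/4$ for a positive instance, and at most $(w^2-1)/4$ for a negative one. So the two cases are separated by a known gap of $7\delta^2/2268$ in $\overline D$. $\Box$
\end{proof}

It remains to rule out approximation on planar graphs. The idea is to encode a truth value by whether or not a variable differs.

\begin{proof}[of Theorem~\ref{thm:main}(d)]
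Take a 3-CNF formula with $m$ clauses. By repeating clauses, assume that $m\ge2$ is a power of two. Call a binary variable a \emph{coin} if it is uniform for every configuration of its parents. We build a block with input $I$ and output $O$.
\begin{itemize}
\item For each propositional variable, create a coin $A_i$ with parent $I$, and a deterministic variable $\bar A_i=A_i\oplus I$. These represent its two literals.
\item For each clause $j$, create a coin whose parents are its first two literals. Create another coin $B_j$ whose parents are that coin and the third literal.
\item Create $\log_2m$ parentless coins that encode an index $J$. Compute $O=B_J$ by a deterministic circuit with at most two inputs per gate.
\end{itemize}

A variable can differ only if one of its parents does. So if $I$ does not differ, nothing in the block does. If $I$ differs, exactly one of $A_i,\bar A_i$ differs for each $i$. Declaring the differing literals true gives a random truth assignment that is independent of $J$, and $B_j$ can differ only if this assignment satisfies clause $j$. If the formula is unsatisfiable, $O$ therefore differs with probability at most $1-1/m$, whatever the values of $I$.

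If the formula has a satisfying assignment $(s_i)$, let $A_i$ be $s_iI$ plus a fresh fair bit, modulo 2. Let each clause coin be one of its parents plus a fresh fair bit, choosing the parents so that $B_j$ follows a true literal. These mechanisms are compatible, and they make $O$ differ whenever $I$ does.

Connect $\ell$ blocks in series from $X$ to $Y$. Then $\overline D=1$ for a satisfiable formula, and $\overline D\le(1-1/m)^\ell$ otherwise. The latter is below any given positive constant for some $\ell=O(m)$. Moreover $\pi_0=\pi_1=1/2$, so $\mathrm{PN}=\mathrm{PS}=D=2\,\mathrm{PNS}$. This gives the claimed gaps for the upper bounds. For the lower bounds, append the variable $Y\oplus X$ and take it as the effect. This replaces $D$ by $1-D$ and preserves $\pi_0=\pi_1=1/2$.

Finally, we make the query graph planar. Draw the diagram in general position with straight upward arcs, with the cause lowest and the effect highest. Replace each crossing by the standard exclusive-or crossover. That is, place copies $P$ and $P'$ of the two signals just below the crossing, place $S=P\oplus P'$ on it, and continue the signals from $P\oplus S$ and $P'\oplus S$ just above it. The new variables are deterministic, so the attainable values of $D$ do not change.

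The two arcs entering a variable are consecutive around it, so the edge between its parents can be drawn alongside them. Each arc accompanies at most one such edge, and no crossings arise. The edge between cause and effect goes through the outer face. $\Box$
\end{proof}

\section{Tight Bounds in Root Cause Analysis}\label{sec:rca}

In RCA, every variable is a possible cause of an incident $Y$. Laurentino et al.\ \cite{laurentino} reduce the interval of each candidate to a number, such as its midpoint, and score a path by a weighted sum of these numbers. But all scores come from the same unknown SCM, and treating the intervals separately discards this information.

\begin{example}
Let $X_1\to X_2\to Y$ be a binary Markovian chain with $X_1$ uniform, in which each variable copies its parent with probability $0.9$. Let $d_1$ and $d_2$ be the probabilities that the two mechanisms are nonconstant. They range freely over $[0.8,1]$, and
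\[
1-\mathrm{PN}(X_1)=\frac{1-d_1d_2}{1.64}\;\ge\;\frac{1-d_2}{1.8}=1-\mathrm{PN}(X_2).
\]
The intervals, approximately $[0.78,1]$ and $[0.89,1]$, are nested. Even so, $\mathrm{PN}(X_2)\ge\mathrm{PN}(X_1)$ in every compatible SCM. $\Box$
\end{example}

Fix PN, PS or PNS as the score. Say that one candidate \emph{dominates} another if its score is at least as large in every compatible SCM. Since the candidates vary, we now want a condition on the interaction graph alone.

\begin{corollary}
Consider binary diagrams whose interaction graphs lie in a fixed minor-closed class.

If the class omits some fan, then for every fixed $r$, tight bounds on any rational linear combination of the scores of $r$ candidates can be computed in polynomial time. In particular, this holds for all individual intervals, for the entire dominance relation, and for weighted path scores over at most $r$ candidates.

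If the class contains all fans, then computing a single interval is NP-hard.
\end{corollary}

\begin{proof}
Deleting an edge from a graph with an $F_{2m}$ minor leaves an $F_m$ minor. To see this, represent the vertices of the fan by disjoint trees. If the edge belongs to the tree of the hub, one of the two remaining subtrees is adjacent to at least $m$ trees of the path, and we contract the other path trees into their neighbors. Otherwise at least $m$ consecutive trees of the path remain intact, together with the edges between them and their spokes.

The query graph has at most $h=\binom{r+1}{2}$ more edges than the interaction graph. So if the latter has no $F_t$ minor, with $t\ge3$, the former has no $F_{2^ht}$ minor and hence no $W_{2^ht}$ minor. By Theorem~\ref{thm:algorithm}, a linear combination of scores attains its extremes at the listed SCMs. Dominance is decided by the minimum of a difference of two scores.

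For the last claim, the interaction graph in Theorem~\ref{thm:wheel} is a fan. $\Box$
\end{proof}

The interventional proxy $\Pr(Y=0\mid\mathrm{do}(X=0))$, called weak PN in \cite{laurentino}, equals $1-\pi_0$ in the instances of Theorems~\ref{thm:wheel} and~\ref{thm:cycle}, and is computable there in polynomial time. Thus the higher cost of PN reported in that work cannot be removed in general by a better formulation, unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}\label{sec:conclusion}

We have classified the exact and approximate computation of tight intervals for PN, PS and PNS over all minor-closed classes of graphs. The obstruction to exact computation is a wheel for binary variables and a cycle for larger domains, and the obstruction to approximation is large treewidth. With three or more values, the only tractable classes are those in which the degree can be made bounded. With binary variables, programs of arbitrary degree can be solved, because a part of the model behind two boundary variables acts through a single unknown number.

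Three limits should be noted. First, the constant $c(t)$ obtained from our analysis is very large, and we report no experiments. Second, Theorem~\ref{thm:main}(b) concerns the upper endpoint. Appending $Y\oplus X$ to our instances shows that the lower endpoint is NP-hard on wheels and cycles with one extra vertex of degree two, but we have not classified exact computation of that endpoint alone. Third, a minor-closed class ignores the directions of arcs, and particular orientations of a hard graph may be easy. A classification that accounts for directions is a natural next step.

\end{document}
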